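\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\|#1\|}

\title{The Price of Smoothing: A Tight $\sigma^4$ Sparsity Barrier for Random
Dynamics and Single-Site Interventions on a Periodic Gaussian-Interpolated Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
InfluenceField smooths patch features with a Gaussian kernel and propagates the
sampled field through a dense influence matrix. Its authors propose locally
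banded fields as future work. We determine how sparse such propagation can be
in their linear field model, on a periodic $n\times n$ grid with bandwidth
$\sigma\ge1$ in grid units and even $n\ge\sigma^2$. Suppose that latent states
are standard Gaussian and that latent edge weights are independent and centered.
We prove that every transition reading $o(\sigma^4)$ grid values per location
has relative one-step loss $1-o(1)$, the loss of predicting zero. The transition
may be nonlinear, may know the true weights, and may choose what to read
adaptively. For local latent dynamics, a window of $O(\sigma^4)$ values attains
any fixed accuracy. The same order is necessary and sufficient for the number of
grid values that must be edited to approximate an intervention on one latent
site.

The kernel has an effective area of only order $\sigma^2$, and earlier
inequalities for Gaussian sums stop at that order. Our proof goes further by
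using the arithmetic of the grid. The arithmetic is visible in the answer:
stripes parallel to a grid axis can be propagated with $O(\sigma^2)$ reads per
location, whereas stripes of slope $\sqrt2$ need $\Omega(\sigma^4)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A spatial world model is most useful when each location depends on few others.
Sparse dependence makes a rollout cheap, and it lets the learned graph be read
as a causal explanation. Smoothing works against this goal. Consider a floor of
tiles in which every tile multiplies its own state by its own gain and no two
tiles interact. After blurring, each observed value mixes tiles with different
gains. To predict the next blurred image, a model must separate these tiles
again, so it must consult other locations.

This tension arises in InfluenceField, introduced by Yang, Wang, and Huang
\cite{yang2026}. In their linear field model, latent dynamics $A^*$ are seen
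through a Gaussian interpolation matrix $W$. Their Theorem~3 shows that exact
fitting forces the field transition $WA^*W^{-1}$, and that editing one sampled
value cannot reproduce an intervention on one latent coefficient. They name the
quadratic cost of dense propagation as a limitation and suggest locally banded
fields. Neither statement says what happens when some error is tolerated. Since
the kernel is negligible outside a few multiples of its bandwidth $\sigma$, one
might expect about $\sigma^2$ values to suffice for both tasks.

We show that, on a periodic grid with at least $\sigma^4$ locations, the correct
order is $\sigma^4$, whatever sparsity pattern is used
(Sec.~\ref{sec:theory}). Our contributions are:

\begin{itemize}
\item \textbf{A tight bound for propagation.} With Gaussian states and
independent centered weights, $o(\sigma^4)$ grid reads per location explain a
vanishing fraction of the next field. When the latent dynamics are local, banded
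propagation matches this order.
\item \textbf{A tight bound for intervention.} An edit of $o(\sigma^4)$ grid
values has a latent effect that is asymptotically orthogonal to the intended
single-site intervention. An edit of $O(\sigma^4)$ values has exponentially
small error.
\item \textbf{An uncertainty principle for the grid.} Every combination of
$o(\sigma^4)$ grid-centered Gaussians has almost all of its energy on a small
set of frequencies, which depends on the number of centers but not on their
positions or coefficients.
\item \textbf{A deterministic example.} For Gaussian states and sinusoidal
gains without any interaction, tilting the stripes raises the required number of
reads from $O(\sigma^2)$ to $\Omega(\sigma^4)$.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Causal representation learning and field dynamics.}
Interventions and mechanism sparsity identify latent graphs in several settings
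\cite{lachapelle2022,squires2023,lee2026}. These results concern the graph in
the recovered latent coordinates. We study the graph that a model must use when
it operates on smoothed coordinates. The closest results are those of
\cite{yang2026}: the exact statements above, a loss floor for editing one value
(their Lemma~5), and exponential growth of the condition number of $W$ on a
periodic grid (their Lemma~8). Conditioning alone does not limit sparsity,
because translation-invariant dynamics commute with $W$.

\paragraph{Approximation by shifted Gaussians.}
\emph{Arbitrary centers:} Erd\'elyi \cite{erdelyi2006} proved that a sum $f$ of
$k$ Gaussians of width $\sigma$ on the line satisfies
$\norm{f'}_2\le C\sqrt k\,\sigma^{-1}\norm f_2$. Applied along lines in the
plane, this shows that unit-scale detail needs $\Omega(\sigma^2)$ terms. It is
the strongest earlier bound we know for an individual target and an unrestricted
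pattern of centers. Fern\'andez and Zuazua \cite{fernandez2026} count the free
centers needed to approximate prescribed derivatives of a planar Gaussian
arbitrarily well.
\emph{Separated centers:} Mhaskar \cite{mhaskar2004} approximates at the scale
of the center spacing with what is, in our units, a window of $O(\sigma^4)$
centers. The order of our upper bound is therefore anticipated by his work. His
converse theorem constrains the separation of the centers, and the accompanying
width bound concerns a whole function class under continuous parameter selection
\cite{mhaskar2016}. Neither prevents a small subset of the grid from serving a
given target.
\emph{Sparse signals:} a few samples per source suffice for Gaussian
deconvolution when the sources are well separated \cite{mcdonald2020}. Our
latent states are dense.

\paragraph{Uncertainty principles and arithmetic methods.}
Tur\'an's lemma and its extensions control a sparse trigonometric polynomial by
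its values on a small set \cite{turan1984,nazarov1993,fontes2006}. For an
arbitrary pattern of $k$ terms they lose a factor $e^{O(k)}$. The Gaussian
spectrum varies only by $e^{O(\sigma^2)}$, so these bounds also stop at order
$\sigma^2$. We show that beyond this order the loss comes from lattice lines.
This view was suggested by unique continuation on $\Z^2$
\cite{buhovsky2022,ding2020}, where lines are likewise exceptional. Our proof
borrows four devices: the integrality principle of the determinant method
\cite{bombieri1989}, collision counting modulo primes as in the larger sieve
\cite{gallagher1971}, Tur\'an's truncated reciprocal polynomial
\cite{turan1984}, and the shift argument of Borwein and Erd\'elyi
\cite{borwein2006}.

\section{Methodology}
\label{sec:method}

\subsection{Overview}
We use the linear field model of \cite[Theorem~3]{yang2026} with one channel, in
the periodic idealization of their bandwidth analysis. We measure the best
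accuracy available to a sparse transition and to a sparse edit.

\subsection{Field Construction}
The locations form the grid $\Lambda=(\Z/n\Z)^2$, with $K=n^2$. The latent state
$Z\in\R^\Lambda$ evolves to $A^*Z$, and the sampled field is
\begin{equation}
F=WZ,\qquad W_{xy}=g(x-y),\qquad
g(y)=\sum_{u\in\Z^2}e^{-|y+nu|^2/2\sigma^2}.
\end{equation}
Row normalization multiplies $W$ by a scalar and changes none of the quantities
below.

\subsection{Sparse Propagation}
Let $k\ge1$ be an integer. A measurable transition
$\mathcal T:\R^\Lambda\to\R^\Lambda$ is \emph{$k$-sparse} if each output
coordinate is computed after reading at most $k$ entries of $F$. Each entry may
be chosen using the values already read for that coordinate, and the output is
any function of these values. This covers banded matrices, arbitrary sparse
matrices, windowed attention, and every $C^1$ map whose dependency graph on the
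sampled field has in-degree at most $k$. The best relative one-step loss is
\begin{equation}
\cR(k)=\frac{\E_{A^*}\inf_{\mathcal T\ k\text{-sparse}}
\E_Z\norm{\mathcal T(WZ)-WA^*Z}^2}{\E\norm{WA^*Z}^2}.
\end{equation}
The infimum is taken after $A^*$ is revealed. Predicting zero gives
$\cR(k)\le1$.

\subsection{Sparse Field Intervention}
Changing the field from $F$ to $F+u$ changes the latent state by $W^{-1}u$. The
best error in reproducing a unit intervention at site $i$ is
\begin{equation}
\cI(k)=\min_{|\supp(u)|\le k}\norm{W^{-1}u-e_i}^2 .
\end{equation}
It does not depend on $i$. Restricting $u$ to site $i$ gives the factor
$\sin^2\angle(W^{-1}e_i,e_i)$ in the loss floor of \cite[Lemma~5]{yang2026}.

\section{Sparsity Limits of Field Dynamics}
\label{sec:theory}

We first state the two bounds, then the spectral theorem behind them, and
finally a deterministic example. Complete proofs are in
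Appendices~\ref{app:setup}--\ref{app:stripes}. The letter $C$ denotes absolute
constants.

\paragraph{Assumptions.}
(S1) $\sigma\ge1$, and $n\ge\sigma^2$ is even. (S2) $Z\sim N(0,I)$,
independently of $A^*$. (S3) The entries of $A^*$ are independent and centered,
with $0<\E\norm{A^*}_F^2<\infty$. (S4) $A^*_{xy}=0$ whenever the periodic
$\ell^\infty$ distance from $x$ to $y$ exceeds $\sigma^2$. Entries may vanish
identically, so (S3) allows any nonempty latent graph, including one with
self-loops only.

\begin{theorem}[In-degree of field propagation]
\label{thm:prop}
Under (S1)--(S3),
\begin{equation}
\cR(k)\ \ge\ 1-C\,(k/\sigma^4)^{1/200}.
\end{equation}
If (S4) also holds, then $\cR(k)\le C(\sigma^4/k)^{1/4}$, and this bound is
attained by a linear transition that reads a square window.
\end{theorem}

Under (S1)--(S4), the in-degree needed for any fixed relative loss in $(0,1)$ is
therefore $\Theta(\sigma^4)$. No choice of edges, nonlinearity, or adaptivity
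improves on a band by more than a constant factor. Some parents must lie at
distance $\Omega(\sigma^2)$, where the kernel is $e^{-\Omega(\sigma^2)}$. When
$n$ is comparable to $\sigma^2$, the in-degree is a constant fraction of $K$.

\begin{theorem}[Support of field interventions]
\label{thm:edit}
Under (S1), $\cI(k)\ge1-C(k/\sigma^4)^{1/200}$. If $k\ge529\sigma^4$, a
truncated kernel column gives $\cI(k)\le Ce^{-5\sigma^2}$.
\end{theorem}

For example, cutting off the ideal edit $We_i$ at radius $\sigma^{3/2}$ changes
it by a relative amount $e^{-\Omega(\sigma)}$. Its latent effect nevertheless
becomes asymptotically orthogonal to $e_i$.

\paragraph{Exceptional frequencies.}
Let $\widehat\Lambda=\frac{2\pi}n\Z^2\cap(-\pi,\pi]^2$. Put
\begin{equation}
N=\lceil5\sigma^2\rceil,\qquad Q=(N^2/k)^{1/100},\qquad
Q_j=2^{j/100}Q\quad(0\le j\le\log_2k),
\label{eq:scales}
\end{equation}
and let $V(Q)$ be the set of primitive vectors $v\in\Z^2$ with
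$|v|_\infty\le16Q^5$. The exceptional set $\cE$ consists of those
$\omega\in\widehat\Lambda$ for which
\begin{equation}
\begin{gathered}
|\omega|\le Q^{-1/4},\quad\text{or}\quad|\omega|_\infty\ge\pi-Q^{-1/2},\\
\text{or}\quad\dist(\omega,\R v)\le Q_j^{-11}
\ \text{ for some $j$ and some }v\in V(Q_j).
\end{gathered}
\label{eq:exceptional}
\end{equation}
It is a small disc, a thin frame, and a star of strips with rational slopes. Let
$\Pi$ be the orthogonal projection onto the frequencies outside $\cE$.

\begin{theorem}[Spectral confinement of sparse sums]
\label{thm:spectral}
There is an absolute constant $Q_*$ such that, under (S1) and for $Q\ge Q_*$,
(i) $|\cE|\le CK/\sqrt Q$; and (ii) for every vector $c$ with at most $k$
nonzero entries, both $f=Wc$ and $f=W^{-1}c$ satisfy
\begin{equation}
\norm{\Pi f}\le e^{-\sigma^{1/3}}\norm f .
\end{equation}
\end{theorem}

\emph{Proof sketch.} For $Wc$ to oscillate, the entries of $c$ must be
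exponentially large and must cancel at low frequency. Suppose that no lattice
line with a short direction vector contains many support points. Then most
nearby support points are distinct modulo a suitable prime, so an integer matrix
of polynomial values has almost full row rank. Integrality bounds most of its
singular values from below, and it follows that at most half of the entries can
be large. Lines with many points are removed by a multiplier whose nonzero
frequencies all point from $\omega$ toward smaller modulus. This is possible
when $\omega$ is not nearly parallel to any of these lines. Alternating the two
steps removes every large entry, and the costs form a geometric series.
\hfill$\square$

\medskip
A random row of $WA^*$ has a flat expected spectrum, and so does $e_i$. Both
lower bounds follow. The next result shows that the strips cannot simply be
omitted from $\cE$, and that the barrier needs neither random weights nor rapid
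spatial variation.

\begin{corollary}[Orientation dependence]
\label{cor:stripes}
Assume (S1) and (S2), and let $\sigma\to\infty$. Fix a nonzero
$\omega^\circ\in(-\pi,\pi)^2$, let $\omega^*$ be a nearest point of
$\widehat\Lambda$, and take $A^*=\diag(\cos(\omega^*\cdot y))_{y\in\Lambda}$.
(i) If $\omega^\circ$ lies on a coordinate axis, then $\cR(k)\to0$ whenever
$k/\sigma^2\to\infty$. (ii) For almost every $\omega^\circ$, and for every
$\omega^\circ$ whose slope is a quadratic irrational, there is
$c_0=c_0(\omega^\circ)>0$ such that $\cR(k)\to1$ whenever $k\le c_0\sigma^4$.
\end{corollary}

\paragraph{Scope.}
The results concern the sampled field with fixed mixing $W$. They do not cover
queries between grid points, direct access to $Z$, or an encoder that undoes the
smoothing. They bound the number of values on which an output depends, which
differs from running time: a fast Fourier transform has full in-degree, as does
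attention that scores every location before keeping the top $k$. The constants
are large, so the theorems describe growth in $\sigma$ and give no numerical
conclusion at the deployed value $\sigma=1$.

\section{Conclusion}
On a periodic grid with $n\ge\sigma^2$, Gaussian interpolation turns local
dynamics with independent centered weights into field dynamics of in-degree
$\Theta(\sigma^4)$, at any fixed relative loss on Gaussian states. It turns a
single-site intervention into an edit of the same size. In this model the banded
fields proposed in \cite{yang2026} are optimal in order, but their radius must
be proportional to $\sigma^2$. \textbf{Limitations:} the exponents $1/200$ and
$1/4$, which govern the loss away from the threshold, are not optimized. We do
not treat boundaries, grids with $n<\sigma^2$, or strongly correlated latent
states.

\appendix
\section*{Technical Appendix}
\noindent Appendix~\ref{app:setup} collects notation and standard facts.
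Appendix~\ref{app:halving} proves the arithmetic lemma, and
Appendix~\ref{app:spectral} derives Theorem~\ref{thm:spectral} from it.
Appendices~\ref{app:lower} and~\ref{app:upper} prove the lower and upper bounds
of Theorems~\ref{thm:prop} and~\ref{thm:edit}. Appendix~\ref{app:stripes}
proves Corollary~\ref{cor:stripes}.

\section{Notation and Formal Setup}
\label{app:setup}

\paragraph{Fourier transform.}
For $\omega\in\frac{2\pi}n\Z^2$ write
$\hat a(\omega)=\sum_{y\in\Lambda}a(y)e^{i\omega\cdot y}$. Then $\norm a^2$ is
the mean of $|\hat a|^2$ over $\widehat\Lambda$, and multiplying $a$ by
$e^{i\xi\cdot y}$ replaces $\hat a(\omega)$ by $\hat a(\omega+\xi)$. We have
$\hat g(\omega)=\theta(\omega_1)\theta(\omega_2)$, where by Poisson summation
\[
\theta(t)=\sum_{m\in\Z}e^{-m^2/2\sigma^2}e^{imt}
=\sqrt{2\pi}\,\sigma\sum_{m\in\Z}e^{-\sigma^2(t+2\pi m)^2/2}.
\]
For $|t|\le\pi$ the last sum is between one and three times its $m=0$ term.
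Hence
\begin{equation}
2\pi\sigma^2e^{-\sigma^2|\omega|^2/2}\le\hat g(\omega)
\le18\pi\sigma^2e^{-\sigma^2|\omega|^2/2}\qquad(\omega\in\widehat\Lambda).
\label{eq:symbol}
\end{equation}

\paragraph{Lines.}
For a primitive $v\in\Z^2$, a \emph{line of direction $v$} is a set
$\{y+tv:t\in\Z\}\subset\Lambda$. It has $n$ points, and the lines of one
direction partition $\Lambda$. Note that $|V(Q)|\le CQ^{10}$.

\paragraph{Primes.}
We use two classical facts. For large $\Delta$, the interval
$(\Delta/2,\Delta]$ contains at least $\Delta/(3\log\Delta)$ primes, by the
prime number theorem. The equation $p_1+p_2=p_3+p_4$ has at most
$C\Delta^3/\log^4\Delta$ solutions in primes up to $\Delta$, by Shnirel'man's
estimate \cite[Chapter~7]{nathanson1996}. Thus independent uniform primes
$p,p'\in(\Delta/2,\Delta]$ satisfy
\begin{equation}
\sum_{d\in\Z}\Pr(p'-p=d)^2\le C/\Delta .
\label{eq:primes}
\end{equation}

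\paragraph{Large parameters.}
All scales in Eq.~\eqref{eq:scales} satisfy $Q\le Q_j\le N^{1/50}$. In
Appendices~\ref{app:halving} and~\ref{app:spectral}, inequalities are asserted
for $Q\ge Q_*$ with $Q_*$ a sufficiently large absolute constant. This forces
$N$ to be large as well.

\section{Supports without Rich Lines}
\label{app:halving}

\begin{lemma}[Halving]
\label{lem:halving}
Let $N$ be an integer, $Q_*\le Q\le N^{1/50}$, and $n\ge N/6$. Let
$a:\Lambda\to\mathbb C$ have support $J$ and satisfy
$|\hat a(\xi)|\le e^{N|\xi|}$ for all $\xi\in\frac{2\pi}n\Z^2$. Suppose that
every line with direction in $V(Q)$ contains at most $NQ^{-55}$ points of $J$.
Then $|a(y)|>e^{N/Q}$ for at most $|J|/2$ points $y$.
\end{lemma}

\begin{proof}
Set
\[
L=4QN,\qquad\Delta=N/Q^4,\qquad\beta=1/(128Q^2).
\]
Since $\Delta\ge N^{0.9}$, fixed powers of $N$ are smaller than $e^{\Delta}$.

\emph{Step 1 (a prime with few collisions).}
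Let $U=\{u\in\Z^2:0<|u|_\infty\le16Q^5\}$. Given a prime $p$, call $y\in J$
\emph{bad} if $y+pu\in J$ for some $u\in U$. We find a prime
$p\in(\Delta/2,\Delta]$ with at most $\beta|J|$ bad points.

Fix $u\in U$ and write $u=hv$ with $v\in V(Q)$ and $1\le h\le16Q^5$. For
integers $|d|\le\Delta$, the numbers $dh$ are distinct and lie in
$[-16QN,16QN]$. This interval covers each residue modulo $n$ at most $CQ$ times.
So for each $y$ at most $CNQ^{-54}$ of these $d$ have $y+du\in J$. By
Cauchy--Schwarz and Eq.~\eqref{eq:primes},
\[
\Pr\bigl(y+(p'-p)u\in J\bigr)\le C(NQ^{-54}/\Delta)^{1/2}=CQ^{-25}.
\]
Put $\phi(y)=\Pr(y+pu\in J)$. Then
$\norm\phi^2=\sum_{y\in J}\Pr(y+(p'-p)u\in J)\le CQ^{-25}|J|$, and therefore
$\sum_{y\in J}\phi(y)\le CQ^{-25/2}|J|$. Summing over the at most $CQ^{10}$
vectors $u$, the expected number of bad points is at most
$CQ^{-5/2}|J|\le\beta|J|$. Fix a prime $p$ that meets this bound.

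\emph{Step 2 (an integer matrix).}
Extend $a$ and the notion of a bad point periodically to $\Z^2$. Steps 2--4
examine a box around an arbitrary center, which we translate to the origin.
Translation does not change $|\hat a|$. Let
$S=\{y\in\Z^2:|y|_\infty\le L,\ a(y)\ne0\}$, and let $b$ be the number of bad
points in $S$. Define the integer matrix
\[
B_{y,\nu}=\binom{y_1}{\nu_1}\binom{y_2}{\nu_2},
\qquad y\in S,\quad\nu\in\{0,\dots,p-1\}^2 .
\]
For $0\le l<p$, the residue of $\binom tl$ modulo $p$ depends only on $t$ modulo
$p$, and the matrix $\bigl(\binom tl\bigr)_{0\le t,l<p}$ is unitriangular. Hence
rows of $B$ indexed by pairwise incongruent points are independent modulo $p$,
and so also over $\R$. Two distinct congruent points of $S$ differ by $pu$ with
$|u|_\infty\le4L/\Delta=16Q^5$, so both are bad. Thus
$\operatorname{rank}B\ge|S|-b$.

For $|t|\le L$ and $l<p$ we have
$|\binom tl|\le\binom{|t|+p}{p}\le(2eL/p)^p\le Q^{6\Delta}$. Consequently
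$\norm B\le\norm B_F\le H:=Q^{13\Delta}$. The product of the squared nonzero
singular values of $B$ is the sum of its squared minors of order
$\operatorname{rank}B$, which is a positive integer. If $m$ nonzero singular
values are below $H^{-1/\beta}$, then $1\le H^{|S|-m/\beta}$, so
$m\le\beta|S|$. Inverting the remaining nonzero singular values gives a real
matrix $G$ such that $P:=BG$ is an orthogonal projection on $\R^S$ and
\begin{equation}
\norm G\le H^{1/\beta},\qquad\operatorname{rank}(I-P)\le b+\beta|S| .
\label{eq:pseudo}
\end{equation}

\emph{Step 3 (small moments).}
Let $N'=Q^2N$, $\chi(y)=e^{-|y|^2/2N'}$, and $D=\diag(a(y)\chi(y))_{y\in S}$.
For $\zeta\in\mathbb C^2$ with $|\zeta|\le Q^{-2}$, Fourier inversion and
Poisson summation give
\[
\sum_{y\in\Z^2}a(y)\chi(y)e^{\zeta\cdot y}
=\frac{2\pi N'}{n^2}\sum_{\xi\in\frac{2\pi}n\Z^2}
\hat a(\xi)\,e^{-N'(\xi+i\zeta)\cdot(\xi+i\zeta)/2},
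\]
where the dot product is bilinear. We have
$\operatorname{Re}[(\xi+i\zeta)\cdot(\xi+i\zeta)]\ge|\xi|^2/2-|\zeta|^2$ and
$N|\xi|\le2N^2/N'+N'|\xi|^2/8$. Each summand on the right therefore has modulus
at most $\exp(\frac52N/Q^2-N'|\xi|^2/8)$. Since
$n^{-2}\sum_\xi e^{-N'|\xi|^2/8}\le C$, the whole expression has modulus at most
$e^{3N/Q^2}$.

Next, $|a(y)|\le\max_{\widehat\Lambda}|\hat a|\le e^{5N}$ for every $y$. For
$|y|>L$,
\[
\chi(y)|e^{\zeta\cdot y}|\le e^{-2|y|/Q+|y|/Q^2}\le e^{-5N}e^{-|y|/4Q}.
\]
The points outside the box thus contribute at most $CQ^2$, and
\[
\Phi(\zeta):=\sum_{y\in S}a(y)\chi(y)e^{\zeta\cdot y}
\quad\text{satisfies}\quad|\Phi(\zeta)|\le e^{4N/Q^2}\qquad(|\zeta|\le Q^{-2}).
\]
Substitute $\zeta_l=\log(1+x_l)+\log(1+x'_l)$ for $l=1,2$. The coefficient of
$x^\nu(x')^{\nu'}$ in $\Phi$ is then $(B^\top DB)_{\nu\nu'}$. Cauchy's estimate
on the polydisc of radius $Q^{-3}$ bounds it by $Q^{12\Delta}e^{4N/Q^2}$. The
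matrix has order $p^2\le\Delta^2$, so
\begin{equation}
\norm{B^\top DB}\le He^{4N/Q^2}.
\label{eq:moments}
\end{equation}

\emph{Step 4 (counting in one box).}
Since $PDP=G^\top(B^\top DB)G$, Eqs.~\eqref{eq:pseudo} and~\eqref{eq:moments}
give
\[
\norm{PDP}\le H^{1+2/\beta}e^{4N/Q^2}\le e^{CN(\log Q)/Q^2}<e^{N/Q-N/Q^2}.
\]
The matrix $D-PDP=(I-P)D+PD(I-P)$ has rank at most $2(b+\beta|S|)$. So at most
that many singular values of $D$, which are the moduli of its diagonal entries,
exceed $\norm{PDP}$. On the inner box $|y|_\infty\le N$ we have
$\chi\ge e^{-N/Q^2}$. Hence the inner box contains at most $2(b+\beta|S|)$
points with $|a(y)|>e^{N/Q}$.

\emph{Step 5 (averaging).}
Sum this bound over all $K$ centers, keeping $p$ fixed. If $X$ points of
$\Lambda$ have $|a(y)|>e^{N/Q}$, then
$(2N+1)^2X\le(2L+1)^2\cdot4\beta|J|$. Therefore
$X\le64Q^2\beta|J|=|J|/2$.
\end{proof}

\medskip
\noindent\textit{Why lines must be excluded.}
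The vector with $\hat a(\xi)=(1-e^{i\xi_1})^N$ satisfies the Fourier hypothesis
and is supported on one line. For $n>N$ its entries have moduli $\binom Nl$, and
most of them exceed $e^{N/Q}$.

\section{Spectral Confinement}
\label{app:spectral}

A \emph{multiplier} is a finite sum $\mu(y)=\sum_\xi\mu_\xi e^{i\xi\cdot y}$
with frequencies $\xi\in\frac{2\pi}n\Z^2$. The next lemma is Tur\'an's
construction, and the one after it is the shift argument of Borwein and
Erd\'elyi.

\begin{lemma}[One-sided multiplier]
\label{lem:turan}
Let $v$ be primitive, let $s\ge1$ be an integer, and let
$\tau\ge2\pi s|v|/n$. Fix either of the two rays perpendicular to $v$. For any
family of at most $s$ lines of direction $v$, there is a multiplier $\mu$ that
equals $1$ on these lines, has all its frequencies on the chosen ray with
$\tau\le|\xi|\le4\tau$, and satisfies $1+\sum_\xi|\mu_\xi|\le8^s$.
\end{lemma}

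\begin{proof}
Points of $\frac{2\pi}n\Z^2$ occur on the ray with spacing
$2\pi|v|/n\le\tau/s$. Choose one, $\xi_0$, with $\tau/s\le|\xi_0|\le2\tau/s$.
On the $l$th line, $e^{i\xi_0\cdot y}$ has a constant value $z_l$. Let
$q(z)=\prod_l(1-z/z_l)$, and let $\rho$ be the Taylor polynomial of $1/q$ of
degree less than $s$. Then $1-q\rho$ contains only powers $z^m$ with
$s\le m<2s$. The coefficients of $q$ have absolute sum at most $2^s$. Those of
$\rho$ are dominated by the coefficients of $(1-z)^{-s}$, so they have absolute
sum at most $\binom{2s-1}{s-1}\le4^s$. Take
$\mu(y)=(1-q\rho)(e^{i\xi_0\cdot y})$.
\end{proof}

\begin{lemma}[Maximum versus mean]
\label{lem:nikolskii}
Let $w>0$ be $2\pi\Z^2$-periodic, with $\log w$ being $N$-Lipschitz. If $c$ has
at most $k$ nonzero entries, then the maximum of $w^2|\hat c|^2$ over
$\widehat\Lambda$ is at most $CkN^2$ times its mean.
\end{lemma}

\begin{proof}
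Let $\kappa(\omega)$ be the supremum of
$w(\omega)^2|\hat a(\omega)|^2/\operatorname{mean}(w^2|\hat a|^2)$ over nonzero
$a$ supported in $\supp(c)$. Expanding in an orthonormal basis shows that
$\kappa$ has mean $|\supp(c)|\le k$. Modulation translates $\hat a$ and
preserves the support of $a$. A translation by $|\xi|\le1/N$ changes $w$ by a
factor of at most $e$, so $\kappa(\omega+\xi)\ge e^{-4}\kappa(\omega)$. Such
$\xi$ make up a fraction at least $1/(CN^2)$ of $\widehat\Lambda$. Hence
$\kappa\le CkN^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
(i) All widths in Eq.~\eqref{eq:exceptional} are at least $N^{-11/50}$, which
exceeds the spacing $2\pi/n$. The disc and the frame each contain a fraction at
most $CQ^{-1/2}$ of $\widehat\Lambda$. The strips contain a fraction at most
$C\sum_jQ_j^{10}Q_j^{-11}\le C/Q$.

(ii) On $[-\pi,\pi]^2$ define
\[
w(\omega)=e^{-\sigma^2|\omega|^2/2}\ \text{ if }f=Wc,\qquad
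w(\omega)=e^{-\sigma^2(2\pi^2-|\omega|^2)/2}\ \text{ if }f=W^{-1}c,
\]
and extend $w$ periodically. By Eq.~\eqref{eq:symbol}, $|\hat f|$ lies between
one and nine times a constant multiple of $w|\hat c|$. The function $\log w$ is
$N$-Lipschitz. Moreover $w(\omega_0)=1$ at a point
$\omega_0\in\widehat\Lambda$, namely $0$ in the first case and $(\pi,\pi)$ in
the second. Normalize $c\ne0$ so that $\max_{\widehat\Lambda}w|\hat c|=1$, and
fix $\omega\in\widehat\Lambda\setminus\cE$. We will prove
\begin{equation}
w(\omega)|\hat c(\omega)|\le e^{-N^{1/4}}.
\label{eq:pointwise}
\end{equation}
Lemma~\ref{lem:nikolskii} and $k\le N^2$ then give
$\norm{\Pi f}/\norm f\le CN^2e^{-N^{1/4}}\le e^{-\sigma^{1/3}}$.

\emph{Step 1 (norms).} For a vector $a$ and a multiplier $m$, put
\[
\norm a_*=\max_{\xi\in\frac{2\pi}n\Z^2}e^{-N|\xi|}|\hat a(\omega_0+\xi)|,
\qquad\norm m_\circ=\sum_\xi|m_\xi|e^{N|\xi|}.
\]
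The second norm is submultiplicative. We also have $\norm a_*\le\norm a_1$,
$\norm{ma}_*\le\norm m_\circ\norm a_*$, and
$\norm{ma}_1\le\norm m_\circ\norm a_1$. Since $w(\omega_0+\xi)\ge e^{-N|\xi|}$,
the normalization gives $\norm c_*\le1$.

\emph{Step 2 (removing the large entries).}
We construct multipliers $M_j$ and decompositions
\begin{equation}
M_jc=c_j+r_j,\qquad|\supp(c_j)|\le2^{-j}k,\qquad
\norm{c_j}_*\le T_j,\quad\norm{r_j}_1\le T_j,
\label{eq:invariant}
\end{equation}
starting from $M_0=1$, $c_0=c$, $r_0=0$, and $T_0=1$. Suppose that
Eq.~\eqref{eq:invariant} holds for some $j\le\log_2k$. Call a line \emph{rich}
if it contains more than $NQ_j^{-55}$ points of $\supp(c_j)$. Since
$2^{-j}k=N^2Q_j^{-100}$, each direction has at most
$s_j=\lfloor NQ_j^{-45}\rfloor$ rich lines, and $s_j\ge1$. Put
\[
\alpha_j=Q_j^{-11},\qquad\tau_j=Q_j^{-22}.
\]
For $v\in V(Q_j)$ we have $2\pi s_j|v|/n\le CQ_j^{-40}\le\tau_j$.
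Lemma~\ref{lem:turan} therefore gives a multiplier $\mu_{j,v}$ equal to $1$ on
the rich lines of direction $v$. Choose its ray so that $\omega\cdot\xi<0$ if
$f=Wc$, and $\omega\cdot\xi>0$ if $f=W^{-1}c$. Because
$\dist(\omega,\R v)>\alpha_j$, each of its frequencies satisfies
\begin{equation}
|\omega\cdot\xi|\ge\alpha_j\tau_j,\qquad|\xi|\le4\tau_j .
\label{eq:shifts}
\end{equation}
Let $m_j=\prod_{v\in V(Q_j)}(1-\mu_{j,v})$. Then
\[
\log\norm{m_j}_\circ\le CQ_j^{10}(s_j+N\tau_j)\le N/Q_j .
\]
The vector $m_jc_j$ is supported in $\supp(c_j)$ and vanishes on every rich line
with direction in $V(Q_j)$. So Lemma~\ref{lem:halving}, with parameter $Q_j$,
applies to $e^{i\omega_0\cdot y}m_jc_j/(e^{N/Q_j}T_j)$. It shows that at most
$2^{-j-1}k$ entries of $m_jc_j$ exceed $e^{2N/Q_j}T_j$ in modulus. Let $c_{j+1}$
consist of these entries, and set
\[
M_{j+1}=m_jM_j,\qquad r_{j+1}=m_jr_j+(m_jc_j-c_{j+1}).
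\]
We have $\norm{m_jc_j-c_{j+1}}_1\le ke^{2N/Q_j}T_j$. Thus $\norm{c_{j+1}}_*$ and
$\norm{r_{j+1}}_1$ are both at most $(e^{N/Q_j}+ke^{2N/Q_j})T_j$, and
Eq.~\eqref{eq:invariant} holds for $j+1$ with $T_{j+1}=e^{3N/Q_j}T_j$.

After the last stage the support bound is below one, so only the remainder is
left. Since $\sum_j1/Q_j\le C/Q$, the final multiplier
$M=\prod_{j,v}(1-\mu_{j,v})$ satisfies $\norm{Mc}_1\le e^{CN/Q}$. As $\omega$
lies outside the disc and the frame, $w(\omega)\le e^{-\sigma^2/(2\sqrt Q)}$ in
both cases. Using $N\le6\sigma^2$, we obtain
\begin{equation}
w(\omega)|\widehat{Mc}(\omega)|\le e^{CN/Q-N/(12\sqrt Q)}\le e^{-N/Q}
\le e^{-N^{49/50}}.
\label{eq:remainder}
\end{equation}

\emph{Step 3 (removing the multiplier).}
Index the pairs $(j,v)$ by $l$, and write $\alpha_l,\tau_l,s_l$ for the
parameters of the corresponding stage. There are at most
$C\sum_jQ_j^{10}\le CN^{1/5}$ pairs, and
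\[
\sum_l\tau_l/\alpha_l\le C/Q\le1/16,\qquad4\sum_l\tau_l\le CQ^{-12}<Q^{-1/2}.
\]
Expand the product $M$. Its term $1$ contributes $\hat c(\omega)$ to
$\widehat{Mc}(\omega)$. Every other term contributes a multiple of
$\hat c(\omega+\xi)$, where $\xi=\sum_{l\in I}\xi_l$, the set $I$ is nonempty,
and $\xi_l$ is a frequency of $\mu_l$. The point $\omega+\xi$ stays inside
$[-\pi,\pi]^2$. By Eq.~\eqref{eq:shifts} and Cauchy--Schwarz,
\[
|\xi|^2\le16\Bigl(\sum_{l\in I}\alpha_l\tau_l\Bigr)
\Bigl(\sum_{l\in I}\tau_l/\alpha_l\Bigr)\le\sum_{l\in I}\alpha_l\tau_l .
\]
All the products $\omega\cdot\xi_l$ have the sign that increases $w$. Hence
\[
\log\frac{w(\omega+\xi)}{w(\omega)}
\ge\sigma^2\Bigl(|\omega\cdot\xi|-\frac{|\xi|^2}2\Bigr)
\ge\frac{\sigma^2}2\sum_{l\in I}\alpha_l\tau_l .
\]
Since $w(\omega+\xi)|\hat c(\omega+\xi)|\le1$, summing over all terms gives
\[
w(\omega)|\widehat{Mc}(\omega)-\hat c(\omega)|
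\le\prod_l\bigl(1+8^{s_l}e^{-\sigma^2\alpha_l\tau_l/2}\bigr)-1 .
\]
At stage $j$,
\[
8^{s_j}e^{-\sigma^2\alpha_j\tau_j/2}
\le\exp\bigl(3NQ_j^{-45}-NQ_j^{-33}/12\bigr)\le\exp(-N^{17/50}/13).
\]
The product minus one is therefore at most $CN^{1/5}\exp(-N^{17/50}/13)$.
Together with Eq.~\eqref{eq:remainder}, this proves Eq.~\eqref{eq:pointwise}.
\end{proof}

\section{Lower Bounds for Propagation and Intervention}
\label{app:lower}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:prop}
and~\ref{thm:edit}]
We have $Q^{-1/2}\le(k/\sigma^4)^{1/200}$. Both bounds are thus trivial for
$Q<Q_*$ once $C$ is large, and we assume $Q\ge Q_*$. Put
$\epsilon=e^{-\sigma^{1/3}}$. Since $k\ge1$, also
$\epsilon\le C(k/\sigma^4)^{1/200}$.

\emph{Step 1 (distance to a sparse span).}
Let $Y$ be spanned by at most $k$ columns of $W$, or by at most $k$ columns of
$W^{-1}$. If $f$ is the orthogonal projection of a vector $t$ onto $Y$, then
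$\norm{\Pi f}\le\epsilon\norm t$ by Theorem~\ref{thm:spectral}. Hence
\begin{equation}
\dist(t,Y)^2\ge\norm{\Pi t-\Pi f}^2\ge\norm{\Pi t}^2-2\epsilon\norm t^2 .
\label{eq:distance}
\end{equation}
Taking $t=e_i$ gives $\cI(k)\ge1-|\cE|/K-2\epsilon$, which proves the bound for
interventions.

\emph{Step 2 (nonlinear and adaptive transitions).}
Fix $A^*$, a $k$-sparse transition, and an output site $x$. The target is
$t_x\cdot Z$, where $t_x$ is row $x$ of $WA^*$. For a sequence $J$ of at most
$k$ sites, let $P_J$ project onto the span of the corresponding columns of the
symmetric matrix $W$. The event that exactly the sequence $J$ is read is
determined by $P_JZ$, and on this event so is the output. The vector $(I-P_J)Z$
is centered and independent of $P_JZ$. Whenever the event has positive
probability, the conditional mean squared error is therefore at least
$\norm{(I-P_J)t_x}^2$. Applying Eq.~\eqref{eq:distance} to each $J$ and summing
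over $x$ gives
\begin{equation}
\E_Z\norm{\mathcal T(WZ)-WA^*Z}^2\ge\norm{WA^*\Pi}_F^2-2\epsilon\norm{WA^*}_F^2 .
\label{eq:anyA}
\end{equation}
Here $\Pi$ is a real symmetric convolution, because $\cE=-\cE$ modulo $2\pi$.
Equation~\eqref{eq:anyA} holds for every matrix $A^*$.

\emph{Step 3 (random weights).}
Under (S3), cross terms vanish, so convolution matrices $B_1,B_2$ satisfy
\begin{equation}
\E\norm{B_1A^*B_2}_F^2=\norm{B_1e_0}^2\,\norm{B_2e_0}^2\,\E\norm{A^*}_F^2 .
\label{eq:conv}
\end{equation}
Since $\norm{\Pi e_0}^2=1-|\cE|/K$, Eq.~\eqref{eq:anyA} yields
$\cR(k)\ge1-|\cE|/K-2\epsilon$.
\end{proof}

\section{Matching Constructions}
\label{app:upper}

Let $g_r$ be the restriction of $g$ to periodic $\ell^\infty$ distance at most
$r$ from the origin, and let $W_r$ be convolution by $g_r$. Since $n\ge\sigma$,
we have $\norm g_\infty\le C$. Therefore
\begin{equation}
\norm{g-g_r}^2\le C\!\!\sum_{y\in\Z^2,\,|y|_\infty>r}\!\!e^{-|y|^2/2\sigma^2}
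\le C\sigma^2e^{-r^2/4\sigma^2},\qquad
\norm g^2\ge\sum_{y\in\Z^2}e^{-|y|^2/\sigma^2}\ge\pi\sigma^2 .
\label{eq:tail}
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:edit}]
Take $u=W_re_i$ with $r=\lceil10\sigma^2\rceil$. It has at most
$(2r+1)^2\le529\sigma^4$ nonzero entries. By Eqs.~\eqref{eq:symbol}
and~\eqref{eq:tail},
\[
\norm{W^{-1}u-e_i}^2\le\norm{W^{-1}}^2\norm{g-g_r}^2
\le Ce^{(2\pi^2-25)\sigma^2}\le Ce^{-5\sigma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:prop}]
\emph{Step 1 (a banded approximate inverse).}
Put $z=\sin^2(t/2)$, $q_m=e^{-(m-1/2)/\sigma^2}$, and
$b_m=4q_m/(1+q_m)^2\in(0,1)$. Jacobi's triple product gives
\[
\theta(t)=\theta(0)\prod_{m\ge1}\frac{1+2q_m\cos t+q_m^2}{(1+q_m)^2}
=\theta(0)\prod_{m\ge1}(1-b_mz).
\]
Thus $1/\theta=\sum_{l\ge0}a_lz^l$ with $a_l\ge0$, and
$\sum_mb_m\le4\sum_mq_m\le4\sigma^2$. For an integer $r\ge1$, the partial sum
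$\psi_r=\sum_{l\le r}a_lz^l$ is a trigonometric polynomial of degree at most
$r$. It satisfies $0\le\theta\psi_r\le1$, and logarithmic differentiation in $z$
gives
\begin{equation}
1-\theta\psi_r\le\frac\theta r\sum_lla_lz^l
=\frac1r\sum_m\frac{b_mz}{1-b_mz}\le\frac{4\sigma^2}{r\cos^2(t/2)} .
\label{eq:inverse}
\end{equation}
Let $\Psi_r$ be the convolution with symbol $\psi_r(\omega_1)\psi_r(\omega_2)$.
It has radius $r$, and $0\preceq\Psi_rW\preceq I$. Averaging the minimum of $1$
and Eq.~\eqref{eq:inverse} over the grid frequencies shows that
\[
\norm{(I-\Psi_rW)e_0}^2\le C(\sigma/\sqrt r+1/n).
\]

\emph{Step 2 (the transition).}
Let $r=\lfloor(\sqrt k-1)/6\rfloor$. If $r<\sigma^2$, the zero map meets the
claimed bound. If $k\ge K$, the map $WA^*W^{-1}$ has zero loss. Otherwise
$\sigma^2\le r\le n$, and we take $\mathcal T=W_rA^*\Psi_r$. By (S4) it reads a
window of at most $(6r+1)^2\le k$ values. Its error matrix is
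\[
\mathcal TW-WA^*=(W_r-W)A^*\Psi_rW-WA^*(I-\Psi_rW).
\]
By Eqs.~\eqref{eq:conv} and~\eqref{eq:tail}, the relative loss is at most
$Ce^{-r^2/4\sigma^2}+C\sigma/\sqrt r\le C(\sigma^4/k)^{1/4}$.
\end{proof}

\section{Striped Dynamics}
\label{app:stripes}

\begin{proof}[Proof of Corollary~\ref{cor:stripes}]
Row $x$ of $WA^*$ is $t_x(y)=g(x-y)\cos(\omega^*\cdot y)$, so
\[
|\hat t_x(\omega)|\le\tfrac12\bigl(\hat g(\omega+\omega^*)
+\hat g(\omega-\omega^*)\bigr).
\]
We have $|\omega^*-\omega^\circ|\le C\sigma^{-2}$. For large $\sigma$,
Eq.~\eqref{eq:symbol} then gives $|\hat t_x|\le C\sigma^2e^{-\sigma/2}$ outside
the two discs of radius $2\sigma^{-1/2}$ about $\pm\omega^\circ$. Also
$\norm{WA^*}_F^2\ge K\norm g^2/2$. Hence these discs carry a fraction $1-o(1)$
of the total energy of the rows.

(i) Suppose that $\omega^\circ_2=0$, so that $\omega^*_2=0$. Using primes for
one-dimensional matrices, $W=W'\otimes W'$ and $A^*=A'\otimes I$. The transition
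$(W'_rA'\Psi'_r)\otimes I$ reads at most $4r+1$ values, all on one line. Its
relative loss is
\[
\norm{(W'_r-W')A'\Psi'_rW'-W'A'(I-\Psi'_rW')}_F^2\big/\norm{W'A'}_F^2 .
\]
Take $r=\lfloor(k-1)/4\rfloor$, so that $r/\sigma^2\to\infty$. The first term is
negligible by the one-dimensional form of Eq.~\eqref{eq:tail}. The rows of
$W'A'$ concentrate near the frequencies $\pm\omega^\circ_1\in(-\pi,\pi)$, where
the bound in Eq.~\eqref{eq:inverse} tends to zero. So the second term is
negligible too.

(ii) Suppose that, for some $\gamma>0$,
\[
\dist(\omega^\circ,\R v)\ge\gamma|v|^{-2.1}\qquad
\text{for all }v\in\Z^2\setminus\{0\}.
\]
This holds for almost every $\omega^\circ$, because $\sum_v|v|^{-2.1}$
converges. It holds for quadratic irrational slopes by Liouville's inequality.
For $v\in V(Q_j)$ the distance is then at least $\gamma Q_j^{-10.5}/C$. Choose
$c_0$ so small that $k\le c_0\sigma^4$ makes $Q$ large enough for the following:
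$Q\ge Q_*$, this distance is at least $2Q_j^{-11}$ for every $j$,
$|\omega^\circ|\ge2Q^{-1/4}$, and $|\omega^\circ|_\infty\le\pi-2Q^{-1/2}$. All
the widths in Eq.~\eqref{eq:exceptional} are at least $N^{-11/50}$, which
exceeds $2\sigma^{-1/2}$ for large $\sigma$. The two discs therefore avoid
$\cE$, and Eq.~\eqref{eq:anyA} gives $\cR(k)\ge1-o(1)$.
\end{proof}

\end{document}
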